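\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\payoff}{\mathsf{pay}\text{-}\mathsf{off}}
\newcommand{\att}{\mathsf{att}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}

\title{Scheduling Polls for Teams: Truthfulness in Expectation at a Constant-Factor Loss in Attendance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several teams use a scheduling poll to choose one of $m$ time slots for a meeting. Each team may declare fewer available members than it has, must send exactly the declared number, and wants a large share of the attendees. In this \emph{team power game} of Bredereck et al., choosing the most popular slot can reduce the attendance in every pure Nash equilibrium to an arbitrarily small fraction of the optimum.

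We show that the organizer can prevent this without using payments and without turning anyone away. We construct a lottery over the slots under which truthful declaration is a dominant strategy for every team that maximizes its expected share. Its expected attendance exceeds $2/5$ of the optimum, for any numbers of teams, slots, and members. No deterministic truthful rule guarantees a positive fraction.

Two colluding teams already change the answer. If there are at least four teams, then every rule under which no two teams can increase the sum of their expected shares loses a factor of at least $m/(2\sqrt m-1)$ in the worst case. A simple lottery resists coalitions of every size and matches this factor up to an additive~$1/4$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The organizer of a meeting asks several teams how many of their members can come at each of a list of time slots. She would like many people to attend. The teams, which expect votes to be taken at the meeting, care about something else: each wants to maximize its \emph{relative power}, the fraction of the attendees that belong to it. A team cannot promise people it does not have, and it has to send as many as it promised. It can, however, conceal some of its availability. Bredereck, Chen, Niedermeier, Obraztsova, and Talmon~\cite{BCNOT17} introduced this setting as the \emph{team power game} and studied it for the \emph{standard poll}, which selects a slot with the largest declared attendance.

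To see what can go wrong, take two teams $t_1,t_2$ (the rows) and two slots, Monday and Tuesday (the columns), with availabilities
\begin{equation}\label{eq:intro}
A=\begin{pmatrix}99&20\\1&0\end{pmatrix}.
\end{equation}
One hundred people could meet on Monday. But if $t_1$ declares nobody for Monday, then the meeting moves to Tuesday, where $t_1$ is alone. The team gains one percent of the power, and the organizer loses eighty attendees. The resulting profile is a Nash equilibrium, so stability alone does not protect the purpose of the poll.

We therefore let the organizer change the rule that selects the slot, and we keep the rest of the game as it is. She may draw the slot at random. She may not make payments, cancel the meeting, or limit how many members a team sends. The \emph{ratio} of a rule is the worst-case factor by which its expected attendance falls short of the attendance at the best slot. We ask for the smallest ratio of a rule that cannot be manipulated (1)~by a single team and (2)~by a coalition of teams.

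Two features make the first question difficult. The pay-offs always sum to one, so the organizer can reward one team only at the expense of the others. Moreover, the teams whose declarations identify a good slot also attend at that slot, so she cannot consult a group of teams that has no stake in the outcome.

\begin{table}[t]
\caption{Bounds on the best ratio for $n\ge2$ teams and $m\ge2$ slots. The requirements are defined in Section~\ref{sec:prelim}; the last three refer to expected relative power. In the last row, $k=\min\{t+1,n,m\}$.}
\label{tab:results}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Requirement on the rule & Lower bound & Upper bound & Reference\\
\midrule
\multicolumn{4}{@{}l}{(1) Single teams}\\
\quad deterministic and truthful & $\infty$ & --- & Thm.~\ref{thm:limits}\\
\quad truthful for all risk attitudes & $m$ & $m$ & Thm.~\ref{thm:limits}\\
\quad truthful & $9/8$ & $\frac94\ln3<2.48$ & Thms.~\ref{thm:main}, \ref{thm:limits}\\[1ex]
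\multicolumn{4}{@{}l}{(2) Coalitions of at most $t\ge2$ teams}\\
\quad $t$-collusion-proof, $n\ge4$ & $m/(2\sqrt m-1)$ & $(\sqrt m+1)/2$ & Thm.~\ref{thm:pairs}, Prop.~\ref{prop:proportional}\\
\quad symmetric and $t$-strong & $k/(2\sqrt k-1)$ & $(\sqrt m+1)/2$ & Thm.~\ref{thm:strong}, Prop.~\ref{prop:proportional}\\
\bottomrule
\end{tabular}
\end{table}

\myparagraph{Main Contributions}
Our main result (Theorem~\ref{thm:main}) is a randomized rule with ratio less than $2.48$ under which no team can increase its expected relative power by concealing availability, whatever the other teams declare. The bound does not depend on the number of teams, the number of slots, or the availabilities. The rule gives the teams random weights and uses them to select two slots, between which it holds a lottery. It is designed so that a team's pay-off is the derivative of one common function with respect to that team's weight. Both randomization and the use of expected pay-offs are needed for a constant ratio, and the constant cannot be smaller than $9/8$ (Theorem~\ref{thm:limits}).

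For coalitions that pool their power, and at least four teams, we determine the best ratio up to an additive $1/4$ for every coalition size $t\ge2$. It is about $\sqrt m/2$ in all these cases (Theorem~\ref{thm:pairs} and Proposition~\ref{prop:proportional}). Thus, protection against pairs costs essentially as much as protection against all coalitions. For coalitions in which every member must gain, as in~\cite{BCNOT17}, we obtain the same bounds for symmetric rules when $t\ge m-1$ and $n\ge m$, and a weaker lower bound otherwise (Theorem~\ref{thm:strong}). Table~\ref{tab:results} lists the results.

\myparagraph{Related Work}
The closest work is that of Bredereck et al.~\cite{BCNOT17}, from which we take the model. They study the complexity of improvement steps and the existence of equilibria for the standard poll, and they suggest that the organizer might obtain an equilibrium by deleting slots. They do not consider other selection rules or guarantees on attendance, and we know of no earlier work on these questions for their game. Zou et al.~\cite{ZMP15}, Obraztsova et al.~\cite{OPRE16}, and Anthony and Chung~\cite{AC18} study strategic behavior in Doodle polls whose participants are individuals with preferences over the slots.

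Our questions belong to approximate mechanism design without money~\cite{PT13}. When agents have arbitrary utilities over $m$ alternatives and can misreport them freely, truthful lotteries are quite limited. Gibbard~\cite{Gib77} characterized the ordinal ones. For normalized utilities, Filos-Ratsikas and Miltersen~\cite{FM14} obtained an $\Omega(m^{-3/4})$ fraction of the optimal welfare and showed that ordinal truthful rules achieve only $O(m^{-2/3})$. In our setting misreports are one-sided, which is a form of partial verification~\cite{GL86}, and each pay-off depends on all declarations. Truthfulness then becomes a monotonicity condition, similar to individual monotonicity in bargaining~\cite{KS75}. Our notion of collusion follows bribe-proofness~\cite{Sch00,MPW15} and pairwise non-manipulability of tournament rules~\cite{AK10}, which are known to be restrictive in their own domains.

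Averaging a partial derivative over the unit cube to get a difference of boundary values is a classical device. It appears in Owen's formula for the Banzhaf value~\cite{Owe75}, and related sampling ideas are used to compute payments~\cite{APTT04,BKS15}. Our contribution is a function to which this device applies when pay-offs are shares, and whose derivatives also give high attendance.

\section{Preliminaries}\label{sec:prelim}

We write $\NN=\{0,1,2,\dots\}$ and $[n]=\{1,\dots,n\}$. Inequalities between vectors or matrices are meant entrywise.

\myparagraph{Rules of the Game}
There are teams $t_1,\dots,t_n$ and time slots $c_1,\dots,c_m$. The true availabilities form a matrix $A=(a_i^j)\in\NN^{n\times m}$, and the declared availabilities form a matrix $B=(b_i^j)\in\NN^{n\times m}$ with $B\le A$. Team $t_i$ chooses row $i$ of $B$. The \emph{attendance} at $c_j$ is $s_j=\sum_i b_i^j$, and $c_j$ is \emph{empty} if $s_j=0$. The relative power of $t_i$ at a nonempty slot $c_j$ is $b_i^j/s_j$.

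In the standard poll of~\cite{BCNOT17}, the slots of maximum attendance are the co-winners, and a team receives its smallest relative power among them.

A \emph{rule} $q$ assigns to every $B\ne0$ a probability distribution $q(B)$ on the nonempty slots. With sums ranging over these slots, we set
\[
\payoff(B,t_i)=\sum_j q_j(B)\frac{b_i^j}{s_j},\qquad
\att(B)=\sum_j q_j(B)s_j,\qquad
\opt(B)=\max_j s_j .
\]
The pay-offs sum to one if $B\ne0$, and we define them to be zero if $B=0$. The \emph{ratio} of $q$ is $\sup_{A\ne0}\opt(A)/\att(A)$. A rule is \emph{symmetric} if permuting the teams leaves the distribution unchanged and permuting the slots permutes it accordingly.

\myparagraph{Design Problems Related to the Game}
A \emph{deviation} of a coalition $C$ from $A$ is a matrix $B\le A$ that agrees with $A$ in the rows of all teams outside $C$. We seek the smallest ratio under each of the following requirements, which must hold for every $A$.
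\begin{enumerate}
\item A rule is \emph{truthful} if no deviation of a single team increases its pay-off. Since the other rows of $A$ are arbitrary, this says that declaring the true availabilities is a (weakly) dominant strategy.
\item A rule is \emph{truthful for all risk attitudes} if, for every threshold $p$, no deviation of a single team increases the probability that its relative power is at least~$p$. Every fixed mixture of deterministic truthful rules has this property.
\item A rule is \emph{$t$-strong} if no coalition of at most $t$ teams has a deviation that strictly increases the pay-off of each member. In the terms of~\cite{BCNOT17}, the truthful profile is always a $t$-strong Nash equilibrium.
\item A rule is \emph{$t$-collusion-proof} if no coalition of at most $t$ teams has a deviation that increases the sum of its members' pay-offs. This is the appropriate notion for teams that vote as a bloc or can compensate each other.
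\end{enumerate}
A $t$-collusion-proof rule is $t$-strong, and a $t$-strong rule is truthful.

\myparagraph{Illustrating Example}
The loss seen in Section~\ref{sec:intro} can be made arbitrarily large, and choosing a different equilibrium does not help.

\begin{proposition}\label{prop:standard}
For every integer $K\ge2$ there is an input with two teams, two slots, and optimal attendance $K+1$ for which the standard poll has a pure Nash equilibrium, and every such equilibrium has attendance at most two.
\end{proposition}
The proof is in Appendix~\ref{app:standard}.

A first remedy is the \emph{proportional lottery}, which selects $c_j$ with probability proportional to $s_j$. On input~\eqref{eq:intro}, it gives $t_1$ the pay-off $119/120$, and concealing Monday lowers this to $20/21$. However, poorly attended slots dilute this lottery. If one slot has attendance $\sqrt m$ and all others have attendance one, then the expected attendance is below two. Favoring large slots more strongly brings the manipulation back. With probabilities proportional to $s_j^2$, concealing Monday raises the pay-off of $t_1$ from $103/104$ to $400/401$.

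\section{Single Teams}\label{sec:single}

Give each team $t_i$ a weight $w_i\in[0,1]$, and let $v_j=\sum_i w_ib_i^j$. If teams cared about the number of their attendees, we could select a slot maximizing $v_j$. The number of attendees of $t_i$ would then be the derivative of $\max_j v_j$ with respect to $w_i$. Its average over a uniformly random $w_i$ would be a difference of two values of this maximum, which is easy to compare across declarations. We need a function that plays the same role for shares.

For $B\ne0$ and $\lambda\in\RR$, define the \emph{residual} of slot $c_j$ by
\[
r_j(\lambda)=v_j-\lambda s_j=\sum_{i\in[n]}(w_i-\lambda)\,b_i^j,
\]
and let
\[
P(\lambda)=\max\{0,r_1(\lambda),\dots,r_m(\lambda)\},\qquad
N(\lambda)=\max\{0,-r_1(\lambda),\dots,-r_m(\lambda)\}.
\]

\myparagraph{The Balancing Rule}
Given $B\ne0$, proceed as follows.
\begin{enumerate}
\item Independently draw $w_1,\dots,w_n$ uniformly from $[0,1]$, and draw $\kappa\in[1/9,9]$ such that $\ln\kappa$ is uniform.
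\item Find the number $\lambda$ with $P(\lambda)=\kappa N(\lambda)$. We call it the \emph{balance point} and denote it by $\lambda_B(w,\kappa)$.
\item Among the nonempty slots, let $c_j$ have the largest and $c_\ell$ the smallest residual at the balance point. In both cases, break ties in favor of larger attendance, and then uniformly at random.
\item Select $c_j$ with probability $s_j/(s_j+\kappa s_\ell)$, and $c_\ell$ otherwise.
\end{enumerate}
All random choices are made after the teams have declared. For $\kappa=1$, the second step is the Chebyshev approximation of the vector $(v_j)$ by a multiple of $(s_j)$. The two sources of randomness have separate roles. Averaging over $w$ gives truthfulness for each fixed $\kappa$, and averaging over $\kappa$ gives high attendance for each fixed~$w$.

Once $\kappa$, $j$, and $\ell$ are fixed, the expected relative power of $t_i$ in the last step is
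\[
\pi_i^{j\ell}=\frac{b_i^j+\kappa b_i^\ell}{s_j+\kappa s_\ell}.
\]
Let $\alpha$ and $\beta$ be the minimum and the maximum of $v_j/s_j$ over the nonempty slots. These quotients are averages of weights, so $0\le\alpha\le\beta\le1$.

\begin{lemma}\label{lem:balance}
The function $P-\kappa N$ is strictly decreasing and has a unique zero $\lambda_B(w,\kappa)$. This zero lies in $[\alpha,\beta]$ and is continuous in $(w,\kappa)$. The slots chosen in Step~3 satisfy
\begin{equation}\label{eq:linear}
\lambda_B(w,\kappa)=w\cdot\pi^{j\ell}.
\end{equation}
\end{lemma}

\begin{proof}
The function $P$ is strictly decreasing on $(-\infty,\beta]$ and zero on $[\beta,\infty)$. The function $N$ is zero on $(-\infty,\alpha]$ and strictly increasing on $[\alpha,\infty)$. Hence $P-\kappa N$ is strictly decreasing on $\RR$, nonnegative at $\alpha$, and nonpositive at $\beta$. It is also jointly continuous in $(\lambda,w,\kappa)$. This gives the existence, uniqueness, location, and continuity of the zero.

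For $\lambda\in[\alpha,\beta]$, the largest residual of a nonempty slot is nonnegative and the smallest is nonpositive. At the balance point we therefore have $P=r_j$ and $N=-r_\ell$, so that $r_j+\kappa r_\ell=0$. Solving for $\lambda$ yields $\lambda=(v_j+\kappa v_\ell)/(s_j+\kappa s_\ell)$, which is~\eqref{eq:linear}.
\end{proof}

\begin{example}
Let
\[
B=\begin{pmatrix}4&2&0\\4&0&1\\2&0&0\end{pmatrix},\qquad w=(1,0,\tfrac12),\qquad\kappa=1.
\]
The residuals are $5-10\lambda$, $2-2\lambda$, and $-\lambda$. At the balance point $7/12$ they equal $-5/6$, $5/6$, and $-7/12$. The rule selects $c_1$ with probability $5/6$ and $c_2$ with probability $1/6$. The expected relative powers are $(1/2,1/3,1/6)$, and their inner product with $w$ is indeed $7/12$.
\end{example}

The next lemma expresses a team's pay-off through the balance point alone. We write $(\tau,w_{-i})$ for the vector $w$ with its $i$th entry replaced by $\tau$.

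\begin{lemma}\label{lem:formula}
Under the balancing rule, every $B\ne0$ and every team $t_i$ satisfy
\[
\payoff(B,t_i)=\EE\bigl[\lambda_B((1,w_{-i}),\kappa)-\lambda_B((0,w_{-i}),\kappa)\bigr].
\]
\end{lemma}

\begin{proof}
Fix $\kappa$. Let $\Pi$ be the finite set of vectors $\pi^{j\ell}$, where $c_j$ and $c_\ell$ range over the nonempty slots; it does not depend on $w$. Let $H$ be the union of the hyperplanes $\{w: w\cdot\pi=w\cdot\pi'\}$ over distinct $\pi,\pi'\in\Pi$.

By~\eqref{eq:linear}, for each $w\in[0,1]^n\setminus H$ there is exactly one $\pi(w)\in\Pi$ with $\lambda_B(w,\kappa)=w\cdot\pi(w)$. However ties are broken, $\pi(w)$ is thus the vector of expected relative powers given $w$ and $\kappa$. Since $\lambda_B$ is continuous and the values $w\cdot\pi$ for $\pi\in\Pi$ are distinct, $\pi(w)$ is locally constant outside $H$.

For almost every $w_{-i}$, the segment $\{(\tau,w_{-i}):0\le\tau\le1\}$ lies in none of the hyperplanes, and so it meets $H$ in finitely many points. On such a segment $\lambda_B$ is continuous and piecewise linear, with slope $\pi_i(\tau,w_{-i})$ outside these points. Hence
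\[
\int_0^1\pi_i(\tau,w_{-i})\,d\tau=\lambda_B((1,w_{-i}),\kappa)-\lambda_B((0,w_{-i}),\kappa).
\]
Taking the expectation over $w_{-i}$ and $\kappa$ proves the lemma.
\end{proof}

Concealing availability moves both terms of this formula against the team.

\begin{lemma}\label{lem:monotone}
Let $B\ne0$ be a deviation of team $t_i$ from $A$. If $w_i=1$, then $\lambda_B(w,\kappa)\le\lambda_A(w,\kappa)$. If $w_i=0$, then $\lambda_B(w,\kappa)\ge\lambda_A(w,\kappa)$.
\end{lemma}

\begin{proof}
Let $\lambda=\lambda_B(w,\kappa)$, which lies in $[0,1]$. Replacing $B$ by $A$ changes the residual $r_j(\lambda)$ by
\[
(w_i-\lambda)(a_i^j-b_i^j).
\]
If $w_i=1$, then all these changes are nonnegative. So $P(\lambda)$ does not decrease, $N(\lambda)$ does not increase, and $P(\lambda)-\kappa N(\lambda)\ge0$ holds for $A$. By Lemma~\ref{lem:balance}, the balance point for $A$ is at least $\lambda$. If $w_i=0$, then all changes are nonpositive, and the inequalities are reversed.
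\end{proof}

It remains to bound the attendance. The residual of a well-attended slot changes quickly with $\lambda$, and it is trapped between $-N$ and $P$. This confines the balance point to a short interval. Within that interval the quotient $P/N$ has to fall from $9$ to $1/9$, so $P$ or $N$ must be steep on average. Their slopes are the attendances of the two selected slots.

\begin{lemma}\label{lem:attendance}
For every $B\ne0$ and every fixed $w$, the expected attendance of the balancing rule, taken over $\kappa$ and Steps~3 and~4, is at least $\frac{4}{9\ln3}\opt(B)$.
\end{lemma}

\begin{proof}
If $\alpha=\beta$, then all residuals vanish at the balance point, and Step~3 selects slots of maximum attendance. So assume $\alpha<\beta$.

On $(\alpha,\beta)$, both $P$ and $N$ are positive, convex, and piecewise linear. The function $\psi=\ln P-\ln N$ is a strictly decreasing bijection from $(\alpha,\beta)$ to $\RR$, and the balance point is $\psi^{-1}(\ln\kappa)$. It therefore ranges over the interval $[\lambda_1,\lambda_2]$, where $\lambda_1<\lambda_2$ are determined by
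\[
P(\lambda_1)=9N(\lambda_1),\qquad N(\lambda_2)=9P(\lambda_2).
\]
Except at finitely many $\lambda$, both functions are differentiable, and the slots of Step~3 satisfy $s_j=-P'$ and $s_\ell=N'$. As $\ln\kappa$ is uniform on an interval of length $4\ln3$, the balance point has density
\[
\frac{-\psi'}{4\ln3}=\frac1{4\ln3}\Bigl(\frac{s_j}{P}+\frac{s_\ell}{N}\Bigr).
\]
Given the balance point, we have $\kappa=P/N$, and the expected attendance is
\[
\frac{s_j^2+\kappa s_\ell^2}{s_j+\kappa s_\ell}=\frac{s_j^2/P+s_\ell^2/N}{s_j/P+s_\ell/N}.
\]
Multiplying by the density and integrating, we find that the expected attendance equals
\[
E=\frac1{4\ln3}\int_{\lambda_1}^{\lambda_2}\Bigl(\frac{(P')^2}{P}+\frac{(N')^2}{N}\Bigr)d\lambda
=\frac1{\ln3}\int_{\lambda_1}^{\lambda_2}\Bigl(\bigl((\sqrt P)'\bigr)^2+\bigl((\sqrt N)'\bigr)^2\Bigr)d\lambda .
\]
We now argue as in the usual comparison of Fisher information with Hellinger distance. Put $X=\sqrt{P(\lambda_1)}$ and $Y=\sqrt{N(\lambda_2)}$. Across the interval, $\sqrt P$ goes from $X$ to $Y/3$, and $\sqrt N$ goes from $X/3$ to $Y$. The Cauchy--Schwarz inequality and $2XY\le X^2+Y^2$ give
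\begin{equation}\label{eq:energy}
E\ge\frac{(X-Y/3)^2+(Y-X/3)^2}{(\lambda_2-\lambda_1)\ln3}
\ge\frac{4}{9\ln3}\cdot\frac{X^2+Y^2}{\lambda_2-\lambda_1}.
\end{equation}
Finally, let $c_h$ be a slot of maximum attendance. Then
\[
X^2+Y^2=P(\lambda_1)+N(\lambda_2)\ge r_h(\lambda_1)-r_h(\lambda_2)=(\lambda_2-\lambda_1)\opt(B).
\]
Substituting this into~\eqref{eq:energy} proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
For all $n$ and $m$, the balancing rule is symmetric, is truthful (with respect to expected relative power), and has ratio at most $\frac94\ln3<2.48$. Given its real-valued random draws, it selects a slot with $O(nm+m^2)$ arithmetic operations and comparisons.
\end{theorem}

\begin{proof}
Symmetry holds by construction. Let $B$ be a deviation of $t_i$ from $A$. If $B=0$, then $t_i$ receives zero. Otherwise, Lemma~\ref{lem:monotone} gives, for all $w_{-i}$ and $\kappa$,
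\[
\lambda_B((1,w_{-i}),\kappa)-\lambda_B((0,w_{-i}),\kappa)\le\lambda_A((1,w_{-i}),\kappa)-\lambda_A((0,w_{-i}),\kappa).
\]
By Lemma~\ref{lem:formula}, $\payoff(B,t_i)\le\payoff(A,t_i)$. The bound on the ratio follows from Lemma~\ref{lem:attendance}.

For the running time, recall from the proof of Lemma~\ref{lem:balance} that $\max_j\min_\ell(r_j+\kappa r_\ell)=0$ at the balance point, where $j$ and $\ell$ range over the nonempty slots. Equivalently,
\[
\lambda_B(w,\kappa)=\max_j\min_\ell\frac{v_j+\kappa v_\ell}{s_j+\kappa s_\ell}.
\]
Computing all $v_j$ and $s_j$ takes $O(nm)$ operations, and the rest takes $O(m^2)$.
\end{proof}

The following limits show that a constant ratio is lost if we insist on determinism or on truthfulness for all risk attitudes, and that some loss in attendance is unavoidable.

\begin{theorem}\label{thm:limits}
Let $n,m\ge2$.
\begin{enumerate}
\item No deterministic truthful rule has a finite ratio.
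\item The smallest ratio of a rule that is truthful for all risk attitudes is exactly $m$.
\item Every truthful rule has ratio at least $9/8$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:limits}.

\section{Coalitions}\label{sec:coalitions}

We now turn to deviations of several teams. The proportional lottery from Section~\ref{sec:prelim} resists all of them.

\begin{proposition}\label{prop:proportional}
The proportional lottery is symmetric, is $t$-collusion-proof for every~$t$, and has ratio at most $(\sqrt m+1)/2$.
\end{proposition}

\begin{proof}
Symmetry is clear. Let $X$ be the sum of all entries declared by a coalition, and let $Y$ be the sum of all other entries. The coalition's total pay-off is $X/(X+Y)$, or zero if $X=Y=0$. This is nondecreasing in $X$.

Let $\rho=(\sqrt m+1)/2$, and rescale the attendances so that the largest is one. Since $s-\rho s^2\le1/(4\rho)$ for all real $s$,
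\[
\sum_j(s_j-\rho s_j^2)\le1-\rho+\frac{m-1}{4\rho}=0.
\]
Thus the expected attendance $\sum_js_j^2/\sum_js_j$ is at least $1/\rho$.
\end{proof}

One might expect the best ratio to grow gradually with the coalition size, from a constant to about $\sqrt m/2$. Instead, essentially the whole increase occurs between sizes one and two.

\begin{theorem}\label{thm:pairs}
If $n\ge4$, then every $2$-collusion-proof rule has ratio at least $m/(2\sqrt m-1)$. Consequently, for $n\ge4$ and every $t\ge2$, the ratio of the proportional lottery is within an additive $1/4$ of the best ratio of a $t$-collusion-proof rule.
\end{theorem}

The proof uses one very large team and three small ones. A small team that colludes with the large one captures whatever the other two lose. We show that this forces a subadditivity property on the pay-off of a small team. That property yields a slot of probability about $1/m$ or less, and the probability can grow only linearly as the large team adds members to the slot.

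\begin{proof}
The case $m=1$ is trivial, so let $m\ge2$, and let $q$ be $2$-collusion-proof with finite ratio $\rho$. Permuting the teams uniformly at random before applying $q$ preserves $2$-collusion-proofness and does not increase the ratio. We may therefore assume that $q$ is invariant under permutations of the teams.

\myparagraph{Passing to a limit}
Let $\one\in\NN^m$ be the all-ones vector, let $e_j$ be the $j$th unit vector, and let $\|\cdot\|$ be the maximum norm. For $x,y,z\in\NN^m$ and a positive integer $L$, let $M_L(x,y,z)$ be the matrix whose first four rows are $L\one,x,y,z$ and whose other rows are zero. There are countably many triples, and the set of distributions on the slots is compact. A diagonal argument thus gives a sequence $L\to\infty$ along which
\[
p(x,y,z)=\lim q(M_L(x,y,z))
\]
exists for all $x,y,z$. All limits in $L$ below are taken along this sequence.

The distribution $p(x,y,z)$ does not depend on the order of its arguments. Multiplied by $L$, the pay-offs of $t_2,t_3,t_4$ converge to the inner products of $p(x,y,z)$ with $x,y,z$, respectively. Collusion-proofness therefore implies
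\begin{align}
p(x,y,z')\cdot(x+y)&\le p(x,y,z)\cdot(x+y)&&\text{if }z\le z',\label{eq:outside}\\
p(x,y,z)\cdot(x+z)&\le p(x',y,z)\cdot(x'+z)&&\text{if }x\le x'.\label{eq:inside}
\end{align}
Here~\eqref{eq:outside} comes from the coalition $\{t_1,t_4\}$, whose total pay-off is one minus that of $\{t_2,t_3\}$, and~\eqref{eq:inside} comes from the coalition $\{t_2,t_4\}$.

Define
\[
f(x)=p(x,0,0)\cdot x,\qquad \varphi(x)=\limsup_{h\to\infty}\frac{f(hx)}h,
\]
where $h$ ranges over the positive integers. We have $0\le\varphi(x)\le\|x\|$ and $\varphi(\one)=1$. By~\eqref{eq:inside}, $f$ is nondecreasing. Rounding $h$ up to a multiple of a positive integer $k$ therefore shows that the upper limit is unchanged when restricted to such multiples. Hence $\varphi(kx)=k\varphi(x)$.

\myparagraph{A guarantee for two small teams}
We claim that all $x,y,z\in\NN^m$ satisfy
\begin{equation}\label{eq:guarantee}
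p(x,y,z)\cdot(x+y)\ge\varphi(x+y).
\end{equation}
Let $d=x+y$ and $z_h=z+hd$. Applying~\eqref{eq:inside} twice, the second time with the first two arguments exchanged, gives
\begin{align*}
p(x,y,z_h)\cdot z_h&\ge p(0,y,z_h)\cdot z_h-\|x\|\\
&\ge f(z_h)-\|x\|-\|y\|\;\ge\;f(hd)-\|x\|-\|y\|.
\end{align*}
On the other hand,~\eqref{eq:outside} gives
\[
p(x,y,z_h)\cdot z_h\le\|z\|+h\,p(x,y,z_h)\cdot d\le\|z\|+h\,p(x,y,z)\cdot d.
\]
Combining the two bounds, dividing by $h$, and taking the upper limit proves~\eqref{eq:guarantee}.

\myparagraph{Subadditivity}
By~\eqref{eq:outside} and the symmetry of $p$,
\[
p(x,y,0)\cdot x=p(x,0,y)\cdot x\le f(x),
\]
and likewise $p(x,y,0)\cdot y\le f(y)$. Together with~\eqref{eq:guarantee}, this yields
\[
h\varphi(x+y)=\varphi(hx+hy)\le p(hx,hy,0)\cdot(hx+hy)\le f(hx)+f(hy).
\]
Dividing by $h$ and taking the upper limit, we obtain
\begin{equation}\label{eq:subadditive}
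\varphi(x+y)\le\varphi(x)+\varphi(y).
\end{equation}

\myparagraph{An unlikely slot}
Suppose that $x+y=\one$. Applying~\eqref{eq:guarantee} to the triples $(x,0,y)$ and $(y,0,x)$ gives
\[
\varphi(x)+\varphi(y)\le p(x,y,0)\cdot(x+y)=1.
\]
In particular, $\varphi(e_j)\le1-\varphi(\one-e_j)$ for all $j$. The vectors $\one-e_j$ sum to $(m-1)\one$, so~\eqref{eq:subadditive} gives $\sum_j\varphi(\one-e_j)\ge m-1$. It follows that $\sum_j\varphi(e_j)\le1$. Fix $j$ with $\varphi(e_j)\le1/m$. For any $\varepsilon>0$, we can then fix a positive integer $h$ with
\[
p_j(he_j,0,0)=\frac{f(he_j)}{h}\le\frac1m+\varepsilon.
\]

\myparagraph{Enlarging the slot}
Let $B_L=M_L(he_j,0,0)$. Obtain $A_L$ from $B_L$ by raising the availability of $t_1$ at $c_j$ from $L$ to $L'=\lceil\sqrt m\,L\rceil$. Then $B_L$ is a deviation of $t_1$ from $A_L$. Only $t_1$ and $t_2$ have nonzero rows, so by truthfulness this deviation cannot lower the pay-off of $t_2$:
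\[
q_j(A_L)\frac{h}{L'+h}\le q_j(B_L)\frac h{L+h}.
\]
Thus $\limsup_L q_j(A_L)\le\sqrt m\,(1/m+\varepsilon)$. In $A_L$, slot $c_j$ has attendance $L'+h$ and every other slot has attendance $L$. Therefore
\[
\frac1\rho\le\limsup_L\frac{\att(A_L)}{\opt(A_L)}
\le\frac1{\sqrt m}+\Bigl(1-\frac1{\sqrt m}\Bigr)\sqrt m\Bigl(\frac1m+\varepsilon\Bigr).
\]
Letting $\varepsilon\to0$ gives $1/\rho\le(2\sqrt m-1)/m$. The second assertion follows from Proposition~\ref{prop:proportional} and
\[
\frac{\sqrt m+1}2-\frac m{2\sqrt m-1}=\frac{\sqrt m-1}{4\sqrt m-2}<\frac14.\qedhere
\]
\end{proof}

The proof above relies on the members of a coalition adding up their pay-offs. For symmetric rules, large coalitions force the same loss even if each member must gain on its own.

\begin{theorem}\label{thm:strong}
Every symmetric $t$-strong rule has ratio at least $k/(2\sqrt k-1)$, where $k=\min\{t+1,n,m\}$. In particular, if $t\ge m-1$ and $n\ge m$, then the proportional lottery is optimal among symmetric $t$-strong rules up to an additive $1/4$.
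\end{theorem}
The proof is in Appendix~\ref{app:strong}.

\section{Conclusion}

When teams act alone and maximize their expected relative power, a suitable lottery removes the incentive to conceal availability and retains more than two fifths of the optimal attendance in expectation. When there are at least four teams and two of them can pool their power, the best achievable fraction falls to about $2/\sqrt m$. Three questions remain open.

\smallskip\noindent\textbf{The best constant:}
Over all $n$ and $m$, the best ratio of a truthful rule lies between $9/8$ and $\frac94\ln3$. Lemmas~\ref{lem:balance}--\ref{lem:monotone} hold for every distribution of $\kappa>0$ that is independent of the weights and the declarations, and we have not optimized this distribution.

\smallskip\noindent\textbf{Small coalitions without pooling:}
For fixed $t\ge2$, we do not know whether a $t$-strong rule can have a ratio independent of $n$ and $m$. Theorem~\ref{thm:strong} does not exclude a ratio of $O(\sqrt t)$, and it says nothing about rules that are not symmetric.

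\smallskip\noindent\textbf{Three teams:}
With two teams, every truthful rule is $2$-collusion-proof, because the pay-offs sum to one. With four teams, Theorem~\ref{thm:pairs} applies. Does a $2$-collusion-proof rule with constant ratio exist for exactly three teams?

\appendix

\section{Missing Proofs}

In the constructions below, all availabilities that are not specified are zero.

\subsection{Proof of Proposition~\ref{prop:standard}}\label{app:standard}

\begin{proof}
Let the true rows be $(K,2)$ and $(1,0)$. If $t_1$ declares $(0,2)$, then $c_2$ is the unique winner whatever $t_2$ declares, and $t_1$ receives pay-off one. Any such profile is an equilibrium.

It also follows that in every equilibrium $t_1$ receives one, and hence $t_2$ receives zero. If $c_1$ were a co-winner in an equilibrium, then $t_2$ would be declaring zero there. By declaring one, it would make $c_1$ the unique winner and obtain a positive pay-off. So $c_2$ is the unique winner in every equilibrium, and its attendance is at most two.
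\end{proof}

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\begin{proof}
\textbf{Deterministic rules.}
Suppose that a deterministic rule has finite ratio $\rho$. Choose integers $L>\rho$ and $K>\rho L$, and let
\[
A=\begin{pmatrix}K&L\\1&0\end{pmatrix},\qquad B=\begin{pmatrix}0&L\\1&0\end{pmatrix}.
\]
The rule must select $c_1$ for $A$ and $c_2$ for $B$. By deviating from $A$ to $B$, team $t_1$ raises its pay-off from $K/(K+1)$ to one. So the rule is not truthful.

\myparagraph{All risk attitudes}
Let $q$ be truthful for all risk attitudes with finite ratio $\rho$, and let $K\ge2$ be an integer. For $h\in[m]$, define $A^{(h)}$ as follows. Team $t_2$ has availability $K^{2j}$ at every slot $c_j$. Team $t_1$ has availability $K^{2m+j}$ at $c_j$ if $j\le h$, and zero otherwise. In $A^{(h)}$, every slot other than $c_h$ has at most $2/K$ times the attendance of $c_h$. Hence
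\[
q_h(A^{(h)})\ge\frac1\rho-\frac2K.
\]
For $j\le h$, the relative power of $t_1$ at $c_j$ is $1/(1+K^{j-2m})$, which is positive and strictly decreasing in $j$. For $j>h$ it is zero.

Let $F_h=\sum_{j\le h}q_j(A^{(h)})$. For $h\ge2$, the matrix $A^{(h-1)}$ is a deviation of $t_1$ from $A^{(h)}$. Taking the relative power of $t_1$ at $c_{h-1}$ as the threshold, we get $\sum_{j\le h-1}q_j(A^{(h)})\ge F_{h-1}$. Thus $F_h\ge F_{h-1}+q_h(A^{(h)})$, and so
\[
1=F_m\ge m\Bigl(\frac1\rho-\frac2K\Bigr).
\]
Letting $K\to\infty$ gives $\rho\ge m$.

For the upper bound, fix an order of the slots and select the first nonempty one. This deterministic rule is truthful. A deviation that keeps the selected slot cannot raise the team's relative power there. A deviation that changes the selected slot must empty it, so the team already had pay-off one. With a uniformly random order, we obtain a rule that is truthful for all risk attitudes and selects a best slot with probability at least $1/m$.

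\myparagraph{Truthful rules}
Let $q$ be truthful. For a positive integer $K$, let
\[
A=\begin{pmatrix}2K&3K\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}2K&K\\0&1\end{pmatrix}.
\]
The deviation of $t_1$ from $A$ to $B$ cannot lower the pay-off of $t_2$. So $q_2(B)/(K+1)\ge q_2(A)/(3K+1)$, which implies $q_2(B)\ge q_2(A)/3$. If $q_2(A)\le2/3$, then
\[
\frac{\att(A)}{\opt(A)}\le\frac{8K+2}{9K+3}<\frac89.
\]
Otherwise $q_2(B)\ge2/9$, and
\[
\frac{\att(B)}{\opt(B)}=1-q_2(B)\frac{K-1}{2K}\le\frac89+\frac1{9K}.
\]
Since $K$ is arbitrary, the ratio is at least $9/8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

\begin{proof}
The bound is trivial for $k=1$, so let $k\ge2$. For a positive integer $L$, let $B$ have entries $b_i^i=L$ for $i\in[k]$. By symmetry, each of $t_1,\dots,t_k$ receives $1/k$ at $B$. Obtain $A$ from $B$ by giving each of $t_1,\dots,t_{k-1}$ the availability $\lceil(\sqrt k-1)L/(k-1)\rceil$ at $c_k$. The attendance $S$ of $c_k$ in $A$ satisfies $S/L\to\sqrt k$ as $L\to\infty$.

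The coalition $\{t_1,\dots,t_{k-1}\}$ has at most $t$ members, and $B$ is one of its deviations from $A$. Permuting these teams together with the slots $c_1,\dots,c_{k-1}$ leaves $A$ unchanged, so they all have the same pay-off at $A$. Since the rule is $t$-strong, this pay-off is at least $1/k$. Consequently,
\[
q_k(A)\frac LS=\payoff(A,t_k)\le\frac1k.
\]
All other nonempty slots have attendance $L$, so
\[
\frac{\att(A)}{\opt(A)}\le\frac LS+\Bigl(1-\frac LS\Bigr)\frac S{kL}\;\longrightarrow\;\frac{2\sqrt k-1}{k}\qquad(L\to\infty).
\]
This proves the lower bound. If $t\ge m-1$ and $n\ge m$, then $k=m$, and the comparison with the proportional lottery is the same as in Theorem~\ref{thm:pairs}.
\end{proof}

\end{document}
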